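\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionS}{Assumption S}
\newtheorem*{assumptionH}{Assumption H}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Non-zero block selector: A corrected consistency theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with grouped covariates and grouped responses requires deciding which coefficient blocks are non-zero. Liang and Yang (2024) proposed the non-zero block selector (NBS) for this task. Their main theorem states that, under four assumptions, a suitably tuned NBS classifies every block correctly with probability tending to one. We show that this statement is false as printed. We then prove its conclusion, for the same selector, under one added condition on signal strength. The added condition follows from premises that the original calculations already use, over the whole original range of exponents. The proof needs only Pythagoras' theorem, the triangle inequality and Markov's inequality. It also applies to groups larger than the sample size after a screening step.
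\end{abstract}

\section{Introduction}
In genomic and financial data, both covariates and responses often come in groups, such as pathways or markets. A first step in modeling such data is to find which covariate groups act on which response groups. With $n$ observations, $K$ covariate groups and $J$ response groups, the model is
\begin{equation}\label{eq model}
Y_j=\sum_{k=1}^K X_kB_{kj}+E_j,\qquad j=1,\dots,J,
\end{equation}
where $Y_j$ is $n\times q_j$, $X_k$ is $n\times p_k$, and $E_j$ is a random error matrix. The target is the set of relevant blocks,
\[J_1=\{(k,j):B_{kj}\ne0\}.\]

The non-zero block selector (NBS) of \citet{ly}, hereafter LY, regresses each $Y_j$ on each $X_k$ separately and keeps the blocks that fit well. Their main result, Theorem~4, asserts that the NBS recovers $J_1$ with probability tending to one under their Assumptions 1--4. Two examples, made precise in Proposition~\ref{prop false}, show what those assumptions leave out.

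\begin{itemize}
\item[] \textbf{Example 1. Covariate groups with a common direction}
\item[] The assumptions allow the column spaces of two groups to meet in a line. If the signal lies on that line, the data cannot show which group produced it.
\item[] \textbf{Example 2. Many response groups}
\item[] The assumptions put no limit on $J$. Among enough pure-noise responses, one can be fitted perfectly by chance. It is then selected whatever the tuning parameter.
\end{itemize}

The printed statement therefore has no proof, and we do not claim one. In this article, we supply the missing hypothesis and give a short proof of the resulting theorem.

\subsection{Related work}
Model \eqref{eq model} has been fitted by the multivariate sparse group lasso \citep{li} and by canonical correlation search \citep{luo}. The NBS descends instead from the response best-subset selector of \citet{hu}, which attaches a 0--1 indicator to each response.

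The NBS is also a marginal screening method, and we use ideas from that literature. Lower bounds on the signal are standard there \citep{fan}, and \citet{qiu} screen groups by their adjusted $R^2$. \citet{gjw} prove exact recovery by marginal regression when the gap between relevant and irrelevant marginal effects exceeds the noise level. \citet{bm} treat orthonormalized groups of equal size with one noiseless response, and use the triangle inequality to separate a group's own signal from the interference of the others. We follow the same pattern. For sub-Gaussian errors we also use the Gaussian integration device of \citet{hkz}.

The closest work is the argument of LY, and we know of no other for their theorem. It expands the expected fitted and residual sums of squares into eight terms and bounds each one. From these bounds it states orders for the ratio of the two mean squares (their Proposition~1), and compares the orders on relevant and irrelevant blocks. The comparison needs lower bounds and uniformity over blocks, which the assumptions do not provide.

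\subsection{Contributions and organization of the paper}
First, we give a short proof of consistency. By the classical relation between the $F$ statistic and $R^2$, the NBS compares the norm of the fitted values with an explicit threshold. One triangle inequality then handles relevant and irrelevant blocks together. No square is expanded, and neither the residual nor a ratio of mean squares is estimated. No result of LY is used.

Second, we determine what has to be added to the statement. Our single added condition holds in the regime in which LY compute. It also permits weaker signals, unequal group sizes, and errors with only two moments. Counterexamples show that neither of its two terms can be removed.

Section 2 presents the selector, the counterexamples and the consistency theorem. Section 3 treats high-dimensional groups, and Section 4 concludes. All proofs are in the Appendix.

\section{Model and Indicator}
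Subsection 2.1 fixes the model, and Subsection 2.2 recalls the selector and the assumptions of LY. Subsection 2.3 states the main results. Subsection 2.4 specializes them to the regime of LY and gives the range of the tuning parameter.

All dimensions and parameters may depend on $n$, but constants do not. We write $P=\sum_kp_k$ and $Q=\sum_jq_j$. The subscripts $+$ and $-$ denote the maximum and minimum over groups, as in $p_+=\max_kp_k$. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

\subsection{Block-selection model}
Let $\Delta_{kj}=1$ if $(k,j)\in J_1$ and $\Delta_{kj}=0$ otherwise. The signal of block $(k,j)$ is $T_{kj}=X_kB_{kj}$. The design is fixed. In this section each $X_k$ has full column rank and $2\le p_k\le n-2$, as the definition of the selector requires. The orthogonal projection onto the columns of $X_k$ is $P_{X_k}$.

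LY take the responses to be standardized, so that $\|Y_j\|_F^2=nq_j$. We assume throughout only the following weaker property. There are a constant $c_0$ and nonrandom scales $v_j\ge q_j$ such that, with probability tending to one,
\begin{equation}\label{eq scale}
nv_j/c_0\le\|Y_j\|_F^2\le c_0nv_j\qquad\text{for all }j.
\end{equation}
For standardized responses, $v_j=q_j$.

\subsection{Indicator optimization function}
Given $\gamma>0$, the NBS estimate $\hat\Delta_{kj}$ minimizes
\[
\frac{\|Y_j-P_{X_k}Y_j\|_F^2}{n-p_k-1}\,\delta+\gamma\,\frac{\|P_{X_k}Y_j\|_F^2}{p_k-1}\,(1-\delta)
\]
over $\delta\in\{0,1\}$, with ties resolved in favor of $1$. Substituting the Pythagorean identity $\|Y_j-P_{X_k}Y_j\|_F^2=\|Y_j\|_F^2-\|P_{X_k}Y_j\|_F^2$ gives
\begin{equation}\label{eq rule}
\hat\Delta_{kj}=1\iff\|P_{X_k}Y_j\|_F\ge t_{kj},\qquad
t_{kj}^2=\frac{(p_k-1)\|Y_j\|_F^2}{p_k-1+\gamma(n-p_k-1)}.
\end{equation}

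The assumptions of LY are as follows. Their sparse alternative to the first one is treated in Section~3.

\begin{assumption}\label{a1}
For some $0<\xi<1/2$, $p_+\le c_1n^{\xi}$ and $K\le c_1'n^{\xi/2}$.
\end{assumption}
\begin{assumption}\label{a2}
The rows of $E_j$ are centered and uncorrelated. Their covariance matrix $\Sigma_j$ has diagonal entries in $(0,\sigma^2]$, for a constant $\sigma$.
\end{assumption}
\begin{assumption}\label{a3}
For some $\eta,\tau>0$ with $\eta+\xi+\tau\le1$, and for all $j$ and $k'\ne k$,
\[
\lambda_{\max}(X_{k'}^\T P_{X_k}X_{k'})\le c_2n^{\eta/2},\qquad
\langle T_{kj},T_{k'j}\rangle\le c_3n^{\tau}.
\]
\end{assumption}
\begin{assumption}\label{a4}
The singular values of each $B_{kj}$ (i) have sum at most $c_4n^{\eta/2}$, and (ii) are bounded by a constant.
\end{assumption}

Assumption~\ref{a2} spells out the usual meaning of an error matrix with covariance $\Sigma_j$. We use it only through $\EE ee^\T\preceq\sigma^2I_n$ for each error column $e$, so the columns may be arbitrarily dependent. In Assumption~\ref{a4}, LY give (i) as a formula and (ii) in words. Their calculation uses $\|B_{kj}\|_F^2=O(n^{\eta/2})$, which follows from the two parts together but not from (i) alone. We also treat the reading in which only (i) is imposed.

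\subsection{Performance of the indicator function estimator}
We first show that Assumptions \ref{a1}--\ref{a4} do not imply consistency, even if $\gamma$ is chosen with knowledge of both the data and the true model.

\begin{prop}\label{prop false}
For any admissible $\xi,\eta,\tau$, there are models with standardized covariates that satisfy Assumptions \ref{a1}--\ref{a4} and \eqref{eq scale} with $v_j=q_j=1$, and behave as follows.
\begin{itemize}
\item[(1)] $K=2$, $J=1$, the errors are Gaussian, the coefficients are fixed, and for large $n$,
\[\PP(\hat\Delta=\Delta\text{ for some }\gamma>0)\le1/2.\]
\item[(2)] The design is orthogonal, the errors are independent and bounded, the only relevant block has $\|T_{11}\|_F^2\asymp n$, $\log J\asymp n$, and for even $n\ge4$,
\[\PP(\hat\Delta=\Delta\text{ for some }\gamma>0)\le e^{-n}.\]
\end{itemize}
If Assumption \ref{a4}(ii) is dropped and $\eta\ge2/3$, the bound in (1) also holds in a Gaussian model with $K=2$, $J=1$ and $\|T_{11}\|_F^2=n/4$.
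\end{prop}

The signal must therefore be compared with the interference between groups and with the noise. We measure the interference in block $(k,j)$ by
\[
L_{kj}=n^{\eta/2}\Big(\sum_{k'\ne k}\|B_{k'j}\|_F\Big)^2.
\]
For the noise level $\omega$, any one of the following choices may be used:
\begin{itemize}
\item[(a)] $\omega=KJ$, with no further condition;
\item[(b)] $\omega=1+\log(KJ)/p_-$, if the errors are sub-Gaussian, meaning that every error column $e$ satisfies $\EE\exp(u^\T e)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^n$;
\item[(c)] $\omega=1/v_-$, if $\max_j\lambda_{\max}(E_jE_j^\T)=O_p(1)$.
\end{itemize}
Choice (a) is the basic case. The other two allow a much larger $J$. With $\min\emptyset=\infty$, set
\[
\rho=\min\Big\{\frac n{p_+},\ \min_{(k,j)\in J_1}\frac{\|T_{kj}\|_F^2}{p_kv_j}\Big\},\qquad
\nu=\max_{k,j}\frac{L_{kj}}{p_kv_j}+\omega .
\]

\begin{assumptionS}[Signal requirement]
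$\rho/\nu\to\infty$ as $n\to\infty$.
\end{assumptionS}

The only estimate we need says that the fitted values of every block are close to its signal.

\begin{prop}\label{prop remainder}
Let $R_{kj}=P_{X_k}Y_j-T_{kj}$. Under Assumption \ref{a2} and the first inequality of Assumption \ref{a3},
\[\max_{k,j}\frac{\|R_{kj}\|_F^2}{p_kv_j}=O_p(\nu).\]
\end{prop}

Comparing this with the threshold in \eqref{eq rule} gives the main result.

\begin{thm}\label{thm main}
Suppose Assumptions \ref{a1}--\ref{a3} and S hold. Let $\gamma$ be any nonrandom sequence with $1/\rho\ll\gamma\ll1/\nu$, for example $\gamma=(\rho\nu)^{-1/2}$. Then
\[\PP(\hat\Delta=\Delta)\to1.\]
\end{thm}

\begin{rmk}
From Assumption~\ref{a1} the proof uses only $p_+=o(n)$, and it does not use the second inequality of Assumption~\ref{a3}. The bound on $K$ and Assumption~\ref{a4} serve only to bound $L_{kj}$ in Corollary~\ref{coro} below.
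\end{rmk}

\begin{rmk}\label{rmk sharp}
All the models in Proposition~\ref{prop false} have $\rho\asymp\nu$, as its proof shows. Hence Assumption~S cannot be weakened to $\liminf\rho/\nu>0$. Moreover, $\rho/\omega\to\infty$ in (1) and all $L_{kj}=0$ in (2), so neither term of $\nu$ can be deleted.
\end{rmk}

\begin{rmk}
Suppose the model holds for raw responses and the NBS is applied to their standardized version $HY_jD_j$, where $H$ is the centering matrix and $D_j$ is diagonal and random. For centered covariates, $P_{X_k}HY_jD_j=T_{kj}D_j+R_{kj}D_j$. The proof of Theorem~\ref{thm main} therefore applies with $v_j=q_j$, provided all sample standard deviations lie between two positive constants with probability tending to one.
\end{rmk}

\subsection{Determination of $\gamma$}
We now verify Assumption~S when the relevant blocks have signals of the size considered by LY.

\begin{coro}\label{coro}
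Suppose Assumptions \ref{a1}--\ref{a4} hold, $p_+\asymp p_-$, $v_+\asymp v_-$, and $\|T_{kj}\|_F^2\ge cn$ on $J_1$ for a constant $c>0$. Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] $KJp_+v_+=o(n)$;
\item[(b)] the errors are sub-Gaussian and $v_+\{p_++\log(KJ)\}=o(n)$;
\item[(c)] $\max_j\lambda_{\max}(E_jE_j^\T)=O_p(1)$.
\end{itemize}
Then Assumption~S holds, and $\PP(\hat\Delta=\Delta)\to1$ for $\gamma$ as in Theorem~\ref{thm main}. Assumption~\ref{a4}(ii) may be dropped if $\xi+3\eta/2<1$.
\end{coro}

Sections 2.2 and 2.3 of LY work with $\|T_{kj}\|_F^2$ of order $n$ on $J_1$, with $p_k$ of order $n^\xi$, and with residual sums of squares of the common order $n^{1+\xi/2}$, that is, $v_j\asymp n^{\xi/2}$. They also take the eigenvalues of $E_jE_j^\T$ to be bounded. These premises are a special case of (c), which restricts neither $J$ nor the exponents. They give $\rho\asymp n^{1-3\xi/2}$ and $\nu=O(n^{\eta-\xi/2})$, so the NBS is consistent whenever
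\[
n^{3\xi/2-1}\ll\gamma\ll n^{\xi/2-\eta}.
\]
The endpoints are the two rates in Proposition~1 of LY.

The eigenvalue premise is strong and does not follow from Assumption~\ref{a2}. For a single column of standard Gaussian errors, the largest eigenvalue is $\|E_j\|_F^2$, which has order $n$. Cases (a) and (b) avoid this premise. For standardized responses, (a) reads $PQ=o(n)$, which Assumption~\ref{a1} guarantees when $Q$ is bounded. If only the sizes $q_j$ are bounded, (b) allows $\log J=o(n)$. By Proposition~\ref{prop false}(2), this cannot be relaxed to $\log J=O(n)$.

\section{Selection under high-dimensional settings}
When $p_k$ may exceed $n$, LY assume that the set $S_{kj}$ of non-zero rows of $B_{kj}$ has size $O(n^\xi)$ (their Assumption~1*). They select a set $\hat S_{kj}$ of columns of $X_k$. In the NBS, they then replace $P_{X_k}$ by the projection $\Pi_{kj}$ onto these columns, and $p_k$ by $d_{kj}=|\hat S_{kj}|$. Their Remark~2 asserts consistency when these sets are suitably specified. We make that proviso precise, writing $X_{S_{kj}}$ for the columns of $X_k$ indexed by $S_{kj}$.

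\begin{assumptionH}[Screening requirement]
There are nonrandom $2\le d_-\le d_+=o(n)$ such that, with probability tending to one, the following holds for all $(k,j)$. The selected columns are linearly independent, $S_{kj}\subset\hat S_{kj}$, $d_-\le d_{kj}\le d_+$, and
\[
\lambda_{\max}(X_{S_{k'j}}^\T\Pi_{kj}X_{S_{k'j}})\le c_2n^{\eta/2}\qquad\text{for all }k'\ne k\text{ with }S_{k'j}\ne\emptyset.
\]
\end{assumptionH}

The last inequality is the first part of Assumption~\ref{a3}, required only for the selected and the relevant columns.

\begin{thm}\label{thm high}
Suppose Assumptions \ref{a2} and H hold. Define $\rho$ with every $p_k$ replaced by $d_+$, and $\nu$ with every $p_k$ replaced by $d_-$. If the collection $(\hat S_{kj})$ is independent of the errors, choose $\omega$ by any of (a)--(c). For arbitrary sets, choose $\omega$ by (c), or take $\omega=\log(PJ)$ if the errors are sub-Gaussian. If $\gamma$ is nonrandom and $1/\rho\ll\gamma\ll1/\nu$, then $\PP(\hat\Delta=\Delta)\to1$.
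\end{thm}

Thus, with sub-Gaussian errors, screening and selection may use the same data at a logarithmic cost.

\section{Conclusion}
The consistency theorem for the NBS is false without a condition that compares the signal with the interference and the noise. With such a condition, it follows from the threshold form \eqref{eq rule} and one uniform bound on $P_{X_k}Y_j-T_{kj}$. Like Theorem~4 of LY, our results concern a suitably chosen $\gamma$. We have not analyzed their data-driven choice of $\gamma$, nor verified Assumption~H for a particular screening method.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop false}]
(1) Take orthonormal vectors $u_1,u_2,w\in\mathbb R^n$ orthogonal to the vector of ones. With $\lambda=n^{\eta/2}$ and $b=1$, set
\[
X_k=\big(\sqrt{n-\lambda}\,u_k+\sqrt\lambda\,w,\ \ \sqrt{n-\lambda}\,u_k-\sqrt\lambda\,w\big),\qquad
B_{11}=(b,-b)^\T,\qquad B_{21}=0.
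\]
The columns of $X_k$ are standardized and span the same plane as $u_k$ and $w$. We have $T_{11}=2b\sqrt\lambda\,w$ and $T_{21}=0$. For $k'\ne k$, $P_{X_k}X_{k'}=\sqrt\lambda\,(w,-w)$, so Assumption~\ref{a3} holds with $c_2=2$. For large $n$, let $E_1\sim N(0,(1-4b^2\lambda/n)I_n)$. Assumptions \ref{a1}, \ref{a2} and \ref{a4} are immediate. Also, $\|Y_1\|_F^2$ has mean $n$ and variance at most $6n$, which gives \eqref{eq scale}.

Since $t_{11}=t_{21}$ for every $\gamma$, correct selection requires $\|P_{X_1}Y_1\|_F>\|P_{X_2}Y_1\|_F$. Now
\[
\|P_{X_k}Y_1\|_F^2=(w^\T Y_1)^2+(u_k^\T E_1)^2,
\]
and $u_1^\T E_1$ and $u_2^\T E_1$ are independent with the same normal law. The required event thus has probability $1/2$.

For the last assertion of the proposition, take instead $b=\frac14\sqrt{n/\lambda}$, so that $\|T_{11}\|_F^2=n/4$. The only singular value of $B_{11}$ is $\sqrt2\,b\le n^{1/2-\eta/4}$, which is at most $n^{\eta/2}$ when $\eta\ge2/3$. The rest is unchanged. For both values of $b$, choice (a) gives $\omega=2$, $\rho=2b^2\lambda$ and $\nu=b^2\lambda+2$.

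(2) Let $K=1$ and $p_1=2$. Let $X_1$ have centered columns with $X_1^\T X_1=nI_2$, and let its first column $x$ belong to $\{-1,1\}^n$. Take $J=1+n2^n$ and independent vectors $\varepsilon_1,\dots,\varepsilon_J$, uniform on $\{-1,1\}^n$. Set
\[
Y_1=\tfrac35x+\tfrac45\varepsilon_1,\qquad Y_j=\varepsilon_j\quad(j\ge2).
\]
Assumption~\ref{a3} is vacuous, the other three are immediate, and \eqref{eq scale} always holds with $c_0=25$. If $\varepsilon_j=x$ for some $j\ge2$, the irrelevant block $(1,j)$ has zero residual and is selected for every $\gamma$. The probability that there is no such $j$ is $(1-2^{-n})^{n2^n}\le e^{-n}$. The errors are sub-Gaussian because $\cosh s\le\exp(s^2/2)$. Choice (b) gives $\rho=9n/50$ and $\nu=1+\frac12\log J\asymp n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop remainder}]
Since $P_{X_k}T_{kj}=T_{kj}$, we have $R_{kj}=\sum_{k'\ne k}P_{X_k}X_{k'}B_{k'j}+P_{X_k}E_j$. By Assumption~\ref{a3}, each $P_{X_k}X_{k'}$ has squared operator norm at most $c_2n^{\eta/2}$. The triangle inequality gives
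\begin{equation}\label{eq triangle}
\|R_{kj}\|_F\le(c_2L_{kj})^{1/2}+\|P_{X_k}E_j\|_F .
\end{equation}
It remains to show that $W=\max_{k,j}\|P_{X_k}E_j\|_F^2/(p_kv_j)$ is $O_p(\omega)$.

(a) Each column $e$ of $E_j$ has $\EE\|P_{X_k}e\|^2=\tr(P_{X_k}\EE ee^\T)\le\sigma^2p_k$. Bounding the maximum by the sum and using $q_j\le v_j$, we get $\EE W\le\sigma^2KJ$. Apply Markov's inequality.

(b) Let $\Pi$ be a fixed orthogonal projection of rank $d$, and let $g\sim N(0,I_n)$ be independent of the column $e$. Integrating the second expression below first in $g$, or first in $e$, gives
\[
\EE\exp\Big(\frac{\|\Pi e\|^2}{4\sigma^2}\Big)=\EE\exp\Big(\frac{g^\T\Pi e}{\sqrt2\,\sigma}\Big)\le\EE\exp\Big(\frac{\|\Pi g\|^2}4\Big)=2^{d/2}.
\]
By convexity, the same bound holds with $\|\Pi e\|^2$ replaced by its average $\|\Pi E_j\|_F^2/q_j$ over the columns. Markov's inequality then yields, for $z>0$,
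\begin{equation}\label{eq tail}
\PP\{\|\Pi E_j\|_F^2>4\sigma^2q_j(d+z)\}\le\exp(-z).
\end{equation}
Take $z=\log(KJ)+s$ with $s>0$ and sum over the blocks. This gives $\PP\{W>4\sigma^2(1+s)\omega\}\le\exp(-s)$.

(c) Use $\|P_{X_k}E_j\|_F^2=\tr(P_{X_k}E_jE_j^\T)\le p_k\lambda_{\max}(E_jE_j^\T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
We have $p_+=o(n)$. We also have $p_+=o(\gamma n)$, because $\gamma n/p_+\ge\gamma\rho\to\infty$. For large $n$, the denominator in \eqref{eq rule} therefore lies between $\gamma n/2$ and $2\gamma n$ for every $k$. Since $p_k/2\le p_k-1\le p_k$, on the event \eqref{eq scale} we obtain
\[
\frac{p_kv_j}{4c_0\gamma}\le t_{kj}^2\le\frac{2c_0p_kv_j}{\gamma}\qquad\text{for all }(k,j).
\]
Combine the left inequality with Proposition~\ref{prop remainder} and $\gamma\nu\to0$, and the right inequality with $\gamma\rho\to\infty$. With probability tending to one,
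\[
\|R_{kj}\|_F<t_{kj}\ \text{ for all }(k,j),\qquad
\|T_{kj}\|_F>2t_{kj}\ \text{ for all }(k,j)\in J_1.
\]
On this event, an irrelevant block has $\|P_{X_k}Y_j\|_F=\|R_{kj}\|_F<t_{kj}$. A relevant block has $\|P_{X_k}Y_j\|_F\ge\|T_{kj}\|_F-\|R_{kj}\|_F>t_{kj}$. By \eqref{eq rule}, $\hat\Delta=\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
Since $v_+\ge1$, we have $\rho\ge\min(1,c)\,n/(p_+v_+)$. As $p_+v_+\asymp p_-v_-$,
\[
\frac\nu\rho=O\Big(\frac{\max_{k,j}L_{kj}}n+\frac{\omega p_+v_+}n\Big).
\]
The second term tends to zero by hypothesis in cases (a) and (b), and it is $O(p_+/n)$ in case (c). For the first term, Assumption~\ref{a1} gives
\[
\max_{k,j}L_{kj}=O\Big(n^{\xi+\eta/2}\max_{k,j}\|B_{kj}\|_F^2\Big).
\]
The squared Frobenius norm is at most the largest singular value times the sum of the singular values. Under Assumption~\ref{a4}, this gives $\max L_{kj}=O(n^{\xi+\eta})=O(n^{1-\tau})$. Under part (i) alone, it gives $\max L_{kj}=O(n^{\xi+3\eta/2})$, which is $o(n)$ when $\xi+3\eta/2<1$.
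\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm high}]
On the event in Assumption~H, $\Pi_{kj}T_{kj}=T_{kj}$. Moreover, $T_{k'j}$ is the product of $X_{S_{k'j}}$ and the non-zero rows of $B_{k'j}$. Hence \eqref{eq triangle} holds with $\Pi_{kj}$ in place of $P_{X_k}$.

We next show that $\max_{k,j}\|\Pi_{kj}E_j\|_F^2/(d_{kj}v_j)=O_p(\omega)$. For sets independent of the errors, condition on the sets and repeat steps (a)--(c) in the proof of Proposition~\ref{prop remainder}. Step (c) is deterministic, so it also applies to arbitrary sets.

For arbitrary sets and sub-Gaussian errors, note that the design has at most $P^d$ sets of $d$ linearly independent columns. Apply \eqref{eq tail} to each such set and each $j$, with $z=d\log(PJ)+ds$ and $s>0$. The failure probabilities sum to at most $\sum_{d\ge1}\exp(-ds)$, which tends to zero as $s\to\infty$. Outside these failures, and on the event in Assumption~H, the maximum is at most $4\sigma^2\{1+s+\log(PJ)\}$.

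Thus $\max_{k,j}\|\Pi_{kj}Y_j-T_{kj}\|_F^2/(d_{kj}v_j)=O_p(\nu)$. On the event in Assumption~H, we also have $\|T_{kj}\|_F^2\ge\rho\,d_{kj}v_j$ on $J_1$. Since $d_+=o(n)$ and $d_+=o(\gamma n)$, the proof of Theorem~\ref{thm main} applies with $\Pi_{kj}$ and $d_{kj}$ in place of $P_{X_k}$ and $p_k$.
\end{proof}

\end{document}
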